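# Hybrid Input-Output with Nonnegativity for Diffraction Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a nonnegativity constraint, Fienup's hybrid input-output algorithm is a discontinuous iteration that lies outside the theory of projection methods. We prove that it nevertheless solves every consistent convex problem, from every nonnegative initial guess and for every feedback parameter $0<\beta<2$. It also converges locally in Fourier phase retrieval of generic nonnegative objects, however loose the support constraint. For inconsistent convex problems we determine its worst-case behavior. If the gap is $\delta$ and the initial error is $R\gg\delta$, then the best iterate has worst-case error of order $\sqrt{R\delta}$, and later iterates can deteriorate like $\delta\sqrt n$. The error of the hybrid projection reflection algorithm tends to $\delta$ on the same problems.

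## 1 Introduction

Fienup's hybrid input-output (HIO) algorithm [9] has been a standard method for phase retrieval since 1982. Much of what is understood about it comes from replacing the Fourier magnitude constraint by a convex set. Bauschke, Combettes and Luke [2] showed that, with a support constraint alone and feedback parameter $\beta=1$, HIO is the Douglas–Rachford algorithm, whose convex theory is well developed [4, 5, 13, 16].

This identification fails when the object is also required to be nonnegative, as in Fienup's original applications. The Douglas–Rachford algorithm and Elser's difference map [8] then lead to a different rule, the hybrid projection reflection (HPR) algorithm [3]. Luke [14] stresses the distinction, notes the lack of an analysis of HIO, and reports that HIO wanders much more severely than HPR near a solution. We ask whether this difference is already present in the convex model. Does HIO with nonnegativity converge there, and what does noise do to it?

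For consistent problems we show that HIO does converge. The reason is that the iteration preserves nonnegativity of its *input* on the support, and this sign information can take the place of nonexpansiveness. For inconsistent problems the two algorithms separate. HPR attains the gap between the constraints, whereas HIO can be held at the square root of the gap, and its error can even tend to infinity. We prove upper and lower bounds of matching order.

The method also applies locally to the true magnitude constraint. The closest local results concern the Douglas–Rachford algorithm and its relaxations, and assume masks [7, 12] or abstract regularity of the iteration [15]. Without masks, Barnett, Epstein, Greengard and Magland [1] showed that a loose support destroys transversality, and they studied nonnegativity as an alternative constraint. Tian and Fienup [17] found numerically that nonnegativity alone can suffice. Our local theorem treats Fienup's rule itself and needs neither masks nor a support constraint. We know of no earlier convergence theorem for this rule in either setting; see also the survey [6].

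Section 2 states the algorithms and proves the convergence theorems and upper bounds. Section 3 constructs noisy problems on which these bounds are attained.

## 2 Phase Retrieval and the Hybrid Input-Output Algorithm

### 2.1 Phase retrieval

Let $\mathcal L=L^2(\Omega)$ be a real Hilbert space, with pointwise statements understood almost everywhere. For a prescribed support $D\subset\Omega$, put
$$S_+=\{v\in\mathcal L: v\ge0\text{ on }D,\ v=0\text{ off }D\},\qquad K=\{v\in\mathcal L: v\ge0\text{ on }D\}.$$
The case $D=\Omega$ is allowed. Note that $\langle v,a\rangle\ge0$ for $v\in K$ and $a\in S_+$.

We seek a point of $S_+\cap B$, where the closed set $B$ represents the data. In phase retrieval $\Omega=\mathbb Z_{L_1}\times\dots\times\mathbb Z_{L_N}$ and $B$ is
$$M=\{v\in\mathcal L:|\mathcal Fv|=m\},$$
with $\mathcal F$ the unitary discrete Fourier transform. The projector $P_M$ replaces $\mathcal Fu$ by $m\,\mathcal Fu/|\mathcal Fu|$, and by $m$ where $\mathcal Fu=0$. In the convex model $B$ is any nonempty closed convex set.

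### 2.2 The HIO and HPR algorithms

Throughout, $0<\beta<2$ is fixed and $\theta=\min\{1,2-\beta\}$. Given the input $u_n$, write
$$p_n=P_Bu_n,\qquad y_n=u_n-p_n .$$
Both algorithms have the form
$$u_{n+1}(x)=\begin{cases}p_n(x),&x\notin\Gamma_n,\\ u_n(x)-\beta p_n(x),&x\in\Gamma_n,\end{cases}\tag{1}$$
where, as in [14],
$$\Gamma_n=D^c\cup\{p_n<0\}\quad\text{(HIO)},\qquad \Gamma_n=D^c\cup\{\beta p_n<y_n\}\quad\text{(HPR)}.$$
The reconstruction is the output $p_n$, and its error is $d_n=\operatorname{dist}(p_n,S_+)$. The error metric of [14] is $d_n^2/\|p_n\|^2$. We also use
$$w_n=u_{n+1}-p_n=\chi_{\Gamma_n}(y_n-\beta p_n),\qquad r_n=\|u_{n+1}-u_n\|=\|w_n-y_n\|,$$
and $a_n=p_n+(w_n-y_n)/\beta$. Since $a_n$ vanishes on $\Gamma_n$,
$$\langle w_n,a_n\rangle=0.\tag{2}$$
For HIO we have $d_n=\|\chi_{\Gamma_n}p_n\|$, so that
$$r_n^2=\beta^2d_n^2+\|\chi_{\Gamma_n^c}\,y_n\|^2.\tag{3}$$

The HIO rule discards the whole value $u_n(x)$ as soon as $p_n(x)$ reaches zero. It is therefore discontinuous in general, even when $B$ is affine. It does have the following invariance.

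**Proposition 2.1.** *For HIO with $u_0\in K$, we have $u_n\in K$ and $w_n\in K$ for all $n$.*

*Proof.* Suppose $u_n\in K$ and $x\in D$. If $p_n(x)\ge0$, then $u_{n+1}(x)\ge0$ and $w_n(x)=0$. Otherwise both $u_{n+1}(x)=u_n(x)-\beta p_n(x)$ and $w_n(x)=u_n(x)-(1+\beta)p_n(x)$ are positive. ∎

The usual initial guesses lie in $K$, including the normalized characteristic function of $D$ used in [14].

Our second tool is an inequality for a primal-dual energy. Such energies are familiar from the alternating direction method of multipliers, whose relation to phase retrieval algorithms is described in [18].

**Proposition 2.2.** *Let $p,y,w,p',y',b\in\mathcal L$ satisfy $p'+y'=p+w$. Put $a=p+(w-y)/\beta$, and let $y^\circ=y'$ if $\beta\le1$ and $y^\circ=y$ if $\beta>1$. Then*
$$\begin{aligned}&\big(\beta\|p-b\|^2+\|y\|^2\big)-\big(\beta\|p'-b\|^2+\|y'\|^2\big)\\&\quad\ge\theta\|w-y\|^2+2\beta\langle w,b-a\rangle+2\beta\langle y',p'-b\rangle+2(1-\beta)\langle y^\circ,p'-p\rangle.\end{aligned}\tag{4}$$

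*Proof.* Let $\Delta=p'-p=w-y'$ and $\Lambda=\|\Delta\|^2+2\langle y',\Delta\rangle=\|w\|^2-\|y'\|^2$. Expanding gives
$$\beta\|p-b\|^2-\beta\|p'-b\|^2=2\beta\langle w,b-p\rangle+2\beta\langle y',p'-b\rangle-\beta\Lambda,$$
$$\|y\|^2-\|y'\|^2=\|w-y\|^2-2\langle w,w-y\rangle+\Lambda .$$
The left side of (4) therefore equals
$$2\beta\langle w,b-a\rangle+2\beta\langle y',p'-b\rangle+\|w-y\|^2+(1-\beta)\Lambda .$$
For $\beta\le1$, use $\Lambda\ge2\langle y',\Delta\rangle$. For $\beta>1$, use
$$\Lambda=\|w-y\|^2-\|y'-y\|^2+2\langle y,\Delta\rangle\le\|w-y\|^2+2\langle y,\Delta\rangle.\qquad∎$$

Define $\Phi_n(b)=\beta\|p_n-b\|^2+\|y_n\|^2$. By (2) and (4),
$$\begin{aligned}\Phi_n(b)-\Phi_{n+1}(b)\ge{}&\theta r_n^2+2\beta\langle w_n,b\rangle\\&+2\beta\langle y_{n+1},p_{n+1}-b\rangle+2(1-\beta)\langle y_n^\circ,p_{n+1}-p_n\rangle .\end{aligned}\tag{5}$$

### 2.3 The HIO algorithm: convex analysis

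Let $B$ be closed and convex. Then $\langle y_n,v-p_n\rangle\le0$ for all $v\in B$. For $b\in B$, both terms in the second line of (5) are thus nonnegative. Also $\|p_0-b\|^2+\|y_0\|^2\le\|u_0-b\|^2$ and $\theta\max\{1,\beta\}\le1$. Hence
$$\Phi_n(b)-\Phi_{n+1}(b)\ge\theta r_n^2+2\beta\langle w_n,b\rangle,\qquad\theta\,\Phi_0(b)\le\|u_0-b\|^2.\tag{6}$$

**Theorem 2.3.** *Let $B$ be closed and convex with $S_+\cap B\ne\emptyset$, and let $u_0\in K$. Then the HIO outputs $p_n$ converge weakly to a point of $S_+\cap B$, and*
$$\sum_{n\ge0}d_n^2\le\frac{\operatorname{dist}(u_0,S_+\cap B)^2}{\theta^2\beta^2}.$$

*Proof.* Let $b\in S_+\cap B$. Proposition 2.1 gives $\langle w_n,b\rangle\ge0$. Summing (6) and using (3) gives the estimate.

Moreover, $\Phi_n(b)$ decreases, so $(p_n)$ is bounded. Since $d_n\to0$, its weak cluster points lie in $S_+\cap B$. If $b,b'$ are two of them, then
$$\Phi_n(b)-\Phi_n(b')=\beta\big(\|b\|^2-\|b'\|^2-2\langle p_n,b-b'\rangle\big)$$
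converges. Passing to the two subsequences gives $\langle b,b-b'\rangle=\langle b',b-b'\rangle$, so $b=b'$. ∎

Neither the restriction on $\beta$ nor the one on $u_0$ can be removed. If $B=\mathcal L$, then $p_n=(1-\beta)^nu_0$ off $D$, which rules out $\beta\ge2$.

For the initial guess, take $\beta=1$, $D=\Omega=\{1,2,3\}$ and $B=\{v:v_1+v_2-v_3=-2\}$. This plane contains $(1,1,4)$. For $0<t<s$, consider
$$u=(t,\,-2-2t,\,-t)+(2+s)(1,1,-1).$$
The first summand is $P_Bu$, so the next input is $(t,\,2+s,\,-2-s)$. After the first two coordinates are exchanged, this has the same form as $u$, with $t'=(s-t)/3$ and $s'=(t+2s)/3$. Since $0<t'<s'$, we get $d_n>2$ for all $n$.

We turn to inconsistent problems. Assume that some $f\in B$ is nearest to $S_+$, and write
$$g=f-P_{S_+}f,\qquad\delta=\|g\|,\qquad R=\|u_0-f\|.$$
Thus $g$ is the gap vector, and $d_n\ge\delta$ for every algorithm with outputs in $B$.

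**Theorem 2.4.** *For HIO with $B$ closed and convex and $u_0\in K$,*
$$\Big(\frac1n\sum_{k<n}d_k^2\Big)^{1/2}\le\frac1\theta\Big(\frac{R}{\beta\sqrt n}+(1+\sqrt n)\,\delta\Big)\qquad(n\ge1).\tag{7}$$
*In particular, if $R\ge\delta>0$, one of the first $\lceil R/\delta\rceil$ outputs satisfies $d_k\le C_\beta\sqrt{R\delta}$.*

*Proof.* Write $\Phi_n=\Phi_n(f)$. Since $w_n\in K$ and $f-g\in S_+$,
$$\langle w_n,f\rangle\ge\langle w_n,g\rangle\ge-\delta\big(\sqrt{\Phi_n}+r_n\big).$$
Insert this in (6), multiply by $\theta\le1$, and put $t_n=\sqrt{\theta\Phi_n}$. The result is
$$t_{n+1}^2+(\theta r_n-\beta\delta)^2\le(t_n+\beta\delta)^2,\qquad t_0\le R.$$
By induction, $t_n^2+\sum_{k<n}(\theta r_k-\beta\delta)^2\le(R+n\beta\delta)^2$. The triangle inequality now gives
$$\theta\Big(\sum_{k<n}r_k^2\Big)^{1/2}\le R+(n+\sqrt n)\beta\delta,$$
and (7) follows from $\beta d_k\le r_k$. ∎

The bound (7) first improves with $n$ and then worsens. For comparison we show that HPR always attains the gap. The case $\beta=1$ is in [4].

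**Proposition 2.5.** *For HPR with $B$ closed and convex and any $u_0$, we have $\sum_n(d_n-\delta)^2<\infty$.*

*Proof.* The definition of $\Gamma_n$ for HPR gives $w_n\in K$ and $a_n\in S_+$. Put $b=f-g$. Since $b=P_{S_+}f$ and $f=P_Bb$,
$$\langle g,b-a_n\rangle\ge0,\qquad h_n:=\langle g,p_n-f\rangle\ge0.$$
Apply (4) to the shifted sequences $p_n-g$, $\;y_n+n\beta g$ and $w_n+(n+1)\beta g$. The vector $a$ is still $a_n$, and $\langle w_n+(n+1)\beta g,\,b-a_n\rangle\ge0$ by (2). With
$$\Psi_n=\beta\|p_n-f\|^2+\|y_n+n\beta g\|^2,\qquad\tilde r_n=\|w_n-y_n+\beta g\|,$$
convexity of $B$ therefore yields
$$\Psi_n-\Psi_{n+1}\ge\theta\tilde r_n^2+2\beta\big[(n+1)h_{n+1}+(1-\beta)(n+j)(h_{n+1}-h_n)\big],$$
where $j=1$ if $\beta\le1$ and $j=0$ otherwise.

Sum the brackets over $0\le n<l$. For $0<k<l$, the coefficient of $h_k$ is $k-1+\beta>0$. That of $h_l$ is positive, and that of $h_0$ is at least $-1$. Hence $\theta\sum\tilde r_n^2\le\Psi_0+2\beta h_0$. Finally,
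$$\delta\le d_n\le\|p_n-a_n\|\le\delta+\tilde r_n/\beta.\qquad∎$$

### 2.4 The HIO algorithm: local analysis for phase retrieval

Now let $B=M$ with exact data $m=|\mathcal Fu_*|$, where $u_*\in S_+$. Suppose that $u_*$ is supported in the box $Q=\prod_j\{0,\dots,k_j-1\}$, with $L_j\ge2k_j$. The algorithm does not know $Q$, and $D$ may be any set containing $\operatorname{supp}u_*$. Put
$$U(z)=\sum_{x\in Q}u_*(x)z^x,\qquad U^*(z)=z_1^{k_1-1}\cdots z_N^{k_N-1}\,U(1/z_1,\dots,1/z_N).$$
We call $u_*$ *regular* if its support meets every slice $\{x\in Q:x_j=i\}$, $0\le i<k_j$, and $U,U^*$ are coprime.

For each support meeting all the slices, regularity fails only on a proper algebraic subset of the pixel values. To see this, choose $\nu\in\mathbb N^N$ with $x\mapsto\nu\cdot x$ injective on $Q$. Let $\varphi(\zeta)$ be $U(\zeta^{\nu_1},\dots,\zeta^{\nu_N})$ divided by its lowest power of $\zeta$. A nonconstant common factor of $U,U^*$ has at least two terms, with exponents in $Q$. It therefore produces a common nonzero root of $\varphi$ and its reversal. The resultant of these two polynomials is not identically zero, because a dominant constant term puts all roots of $\varphi$ outside the closed unit disk.

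The next proposition is an infinitesimal version of two known uniqueness arguments. One bounds the support of a nonnegative image by that of its autocorrelation [1], and the other is polynomial factorization [11].

**Proposition 2.6.** *If $u_*$ is regular, there is $\kappa$ such that $\|p-u_*\|\le\kappa\operatorname{dist}(p,S_+)$ for all $p\in M$ near $u_*$.*

*Proof.* Otherwise there are points $v_i\in M\setminus\{u_*\}$ with $v_i\to u_*$ and $\operatorname{dist}(v_i,S_+)=o(\|v_i-u_*\|)$. Along a subsequence, $(v_i-u_*)/\|v_i-u_*\|$ tends to a unit vector $h$ that is nonnegative off $\operatorname{supp}u_*$. All elements of $M$ have the same autocorrelation, so
$$\sum_xu_*(x)\big(h(x+t)+h(x-t)\big)=0\qquad(t\in\Omega).\tag{8}$$
Suppose $k_j\le t_j\le L_j-k_j$ for some $j$. Then $x\pm t\notin Q$ for every $x\in Q$, so all terms of (8) are nonnegative. Hence $h(x+t)=0$ for $x\in\operatorname{supp}u_*$. By the slice condition, every point outside $Q$ is such an $x+t$. Thus $h$ is supported in $Q$.

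There is now no aliasing in (8), which reads $HU^*+UH^*=0$ for the polynomial $H$ of $h$. By coprimality $U$ divides $H$. Since $U$ has degree $k_j-1$ in each $z_j$, we get $H=cU$ with $c$ real. Then $2cUU^*=0$, so $h=0$, a contradiction. ∎

**Theorem 2.7.** *Let $u_*$ be regular. For every $u_0$ in a neighborhood of $u_*$, the HIO inputs $u_n$ converge and the outputs $p_n$ converge to $u_*$. Moreover, for every $s>0$ there is $C_s$, independent of $u_0$, such that*
$$\sum_{n\ge0}\|p_n-u_*\|^s\le C_s\|u_0-u_*\|^s.$$

*Proof.* Write $e_n=\|p_n-u_*\|$, $\Phi_n=\Phi_n(u_*)$ and $G_n=\Gamma_n^c$. Constants $C$ may depend on $u_*$, $D$ and $\beta$.

*Step 1: descent.* Call $z$ *normal at* $p\in M$ if $\mathcal Fz\,\overline{\mathcal Fp}$ is real. In particular $y_n$ is normal at $p_n$. For $v\in M$ we have $\operatorname{Re}\big(\overline{\mathcal Fp}\,\mathcal F(v-p)\big)=-\frac12|\mathcal F(v-p)|^2$. If $\mu$ is the least positive value of $m$, it follows that
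$$|\langle z,v-p\rangle|\le\frac{\|z\|}{2\mu}\|v-p\|^2\qquad(z\text{ normal at }p).\tag{9}$$

Suppose $\Phi_n\le\varepsilon^2$, with $\varepsilon$ small. By (3), $r_n\le C\varepsilon$, and hence $\|y_{n+1}\|\le\|u_{n+1}-u_*\|\le C\varepsilon$. Then (9) gives
$$\langle u_{n+1}-u_n,\,p_{n+1}-p_n\rangle\ge\tfrac12\|p_{n+1}-p_n\|^2.$$
Together with Proposition 2.6 and (3), this yields
$$\|p_{n+1}-p_n\|\le2r_n,\qquad\|y_{n+1}-y_n\|\le3r_n,\qquad e_n+e_{n+1}\le Cr_n.\tag{10}$$
Also $p_n>0$ on $\operatorname{supp}u_*$, so $G_n\supset\operatorname{supp}u_*$ and $\langle w_n,u_*\rangle=0$. From (5), (9) and (10),
$$\Phi_n-\Phi_{n+1}\ge(\theta-C\varepsilon)r_n^2.\tag{11}$$
Since $\Phi_0\le9\|u_0-u_*\|^2$, these estimates hold for all $n$ when $u_0$ is near $u_*$. In particular,
$$\sum_nr_n^2\le C\|u_0-u_*\|^2.\tag{12}$$

*Step 2: a family of energies.* For $J\subset D$, let $Y_J$ be the space of vectors that are normal at $u_*$ and vanish on $J$. Put
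$$\Phi_n^J=\beta e_n^2+\operatorname{dist}(y_n,Y_J)^2.$$
Suppose $G_n\subset J$, and let $z$ be the projection of $y_n$ onto $Y_J$. Then $\|z\|\le\varepsilon$, $z$ vanishes off $\Gamma_n$, and $\langle z,u_*\rangle=0$. By (1), (9) and (10),
$$|\langle z,y_{n+1}-y_n\rangle|=|\langle z,(1-\beta)p_n-p_{n+1}\rangle|\le C\varepsilon r_n^2.$$
Combining this with (11), and fixing $\varepsilon$ small enough, we obtain
$$\Phi_n^J-\Phi_{n+1}^J\ge\tfrac\theta2r_n^2\qquad\text{whenever }G_n\subset J.\tag{13}$$

The space $Y_J$ is the kernel of the linear map $z\mapsto\big(\operatorname{Im}(\mathcal Fz\,\overline{\mathcal Fu_*}),\,\chi_Jz\big)$. As $y_n$ is bounded and normal at $p_n$, it follows that
$$\operatorname{dist}(y_n,Y_J)\le C(e_n+\|\chi_Jy_n\|).$$
For a finite interval $I$ of indices starting at $i$, let $J(I)=\bigcup_{n\in I}G_n$. If $x\in G_n$, then $|y_n(x)|\le r_n$ by (3). So (10) gives $|y_i(x)|\le3\sum_{n\in I}r_n$ for all $x\in J(I)$, and therefore
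$$\Phi_i^{J(I)}\le C\,\|r\|_{\ell^1(I)}^2.\tag{14}$$

*Step 3: summability.* We adapt an induction used by Güntürk and Thao [10] for products of relaxed linear projections. Fix $0<s\le1$, and let constants depend on $s$ as well. We claim that
$$\|r\|_{\ell^s(I)}\le C\|r\|_{\ell^2(I)}\qquad\text{for every finite interval }I.\tag{15}$$
We induct on the size of $J=J(I)$, which is at most $|D|$. If $J$ is empty, so is $I$.

Otherwise, cut $I$ from the left into shortest blocks $I_1,\dots,I_l$ with $J(I_k)=J$, followed by a possibly empty remainder $I_{l+1}$ with $J(I_{l+1})\ne J$. The induction hypothesis applies to the remainder, and to each block with its last index removed. Hence (15) holds on every $I_k$, with a larger constant.

Let $\phi_k$ be the value of $\Phi^J$ at the start of $I_k$. For $k\le l$, (14) and (13) give
$$\phi_k\le C\|r\|^2_{\ell^s(I_k)}\le C'\|r\|^2_{\ell^2(I_k)}\le C''(\phi_k-\phi_{k+1}).$$
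Thus $\phi_k$ decays geometrically, at a rate independent of $I$. By (13), $\|r\|^2_{\ell^2(I_k)}\le2\phi_k/\theta$ for $k\le l+1$. Consequently
$$\sum_{n\in I}r_n^s\le C\sum_k\phi_k^{s/2}\le C'\phi_1^{s/2}\le C''\|r\|_{\ell^2(I_1)}^s,$$
which proves (15).

The stated estimate for $s\le1$ follows from (10), (12) and (15). The case $s=1$ implies it for $s>1$, and also gives $\sum r_n<\infty$, so $(u_n)$ converges. ∎

In particular, the best of the first $n$ outputs approaches $u_*$ faster than any power of $1/n$. The size conditions hold for the test problem of [14], a $38\times38$ image on a $128\times128$ grid with a $64\times64$ support constraint.

## 3 Performance on Noisy Data

We now show that both features of (7), the floor $\sqrt{R\delta}$ and the growth $\delta\sqrt n$, occur for every $\beta$. The mechanism is the same in both cases. Inconsistency makes the input accumulate slowly at pixels where the output is slightly negative. When the output touches zero at such a pixel, HIO erases the accumulated value at once, and the next output has a large error there.

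In this section $\rho=1-\beta/2$, and all implied constants depend only on $\beta$. The first example has linear measurements and persists under perturbation of the initial guess.

**Theorem 3.1.** *For every sufficiently large odd $L$ there are a problem on $3L$ pixels with $B$ affine, and a nonempty open set of initial guesses in $K$, for which*
$$\delta\asymp L^{-1/2},\qquad R\asymp L^{1/2},$$
*and the HIO error satisfies $d_n\ge1/4$ for all $n$. In particular $\inf_nd_n\ge c_\beta\sqrt{R\delta}$, with $R/\delta$ arbitrarily large.*

*Proof.* Let $\Omega=\mathbb Z_L\times\{1,2,3\}$ and $D=\mathbb Z_L\times\{1,2\}$. Superscripts denote the three rows. Let $(\tau v)(j)=v(j+1)$, and put $\hat v(\zeta)=\sum_jv(j)\zeta^{-j}$ for $\zeta^L=1$. We construct $u$, $p$ and $y=u-p$ such that $u_n=\tau^nu$, $p_n=\tau^np$ is an HIO orbit.

*The three rows.* With $\eta=\rho^{L-1}/2$, set for $0\le j<L$
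$$u^1(j)=1+\eta-\rho^j,\qquad p^1(j)=\begin{cases}-\rho^j/2,&j<L-1,\\ \eta,&j=L-1.\end{cases}$$
The HIO rule takes $(u^1,p^1)$ to $\tau u^1$. For $\zeta\ne1$,
$$\hat p^1=-\frac{1-\rho^L}{2(1-\rho\bar\zeta)}+2\eta\zeta,\qquad\hat y^1=\hat p^1-4\eta\zeta .$$
Hence $\sigma=\hat y^1\overline{\hat p^1}$ satisfies $|\sigma|\asymp1$ and $\arg\sigma=O(\eta)$.

In row 2 take $p^2>0$ and $u^2=\tau^{-1}p^2$. In row 3 take $p^3$ and $u^3$ with mean zero and $\hat u^3=\beta\hat p^3/(1-\zeta)$ for $\zeta\neq1$. The HIO rule then shifts these rows too. We choose the remaining Fourier coefficients so that $\sum_i\hat y^i\overline{\hat p^i}=0$ for all $\zeta\ne1$, that is,
$$\sigma=(1-\bar\zeta)\,|\hat p^2|^2+\Big(1-\frac{\beta}{1-\zeta}\Big)|\hat p^3|^2.\tag{16}$$
For $\zeta=e^{i\omega}$ with $0<\omega<\pi$, the two coefficients are
$$(1-\cos\omega)\big(1+i\cot\tfrac\omega2\big)\qquad\text{and}\qquad\rho-\tfrac{i\beta}2\cot\tfrac\omega2 .$$
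Since $L$ is odd, $\cot(\omega/2)\ge1/L$, while $\eta$ is exponentially small. So $\sigma$ is a positive combination of the two coefficients, and (16) can be solved with $\hat p^2,\hat p^3>0$. Use the same values at $\bar\zeta$. Finally, take the mean of $p^2$ large enough that $p^2>0$.

*The set $B$.* Let $f$ be obtained by replacing each row of $p$ by its mean, and put
$$V=\operatorname{span}\{\tau^n(p-f):n\in\mathbb Z\},\qquad B=f+V.$$
By (16) and Parseval's identity, every shift of $y$ is orthogonal to $V$. Thus $P_B\tau^nu=\tau^np$, and we have an orbit with $d_n\ge|p^1(0)|=1/2$.

The first row of every element of $B$ has sum $-1/\beta+o(1)$. By the Cauchy–Schwarz inequality, $f$ is nearest to $S_+$ and $\delta\asymp L^{-1/2}$.

Row 1 contributes $(1+o(1))L$ to $\|u-f\|^2$. Taking real parts in (16) shows that $|\hat u^2|^2+|\hat u^3|^2=O(|1-\zeta|^{-2})$ for $\zeta\ne1$. Since $\sum_{\zeta\ne1}|1-\zeta|^{-2}=O(L^2)$, the other rows contribute $O(L)$. Hence $R\asymp L^{1/2}$.

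*Stability.* Consider an orbit starting near $u$. As long as its sets $\Gamma_n$ agree with those above, the difference $(\tilde p_n,\tilde y_n)$ of the two orbits obeys (1), with $\tilde p_n\in V$ and $\tilde y_n\perp V$. By (5) with $b=0$, the quantity $\beta\|\tilde p_n\|^2+\|\tilde y_n\|^2$ does not increase. Since $p$ has no zeros on $D$, the sets $\Gamma_n$ agree forever if the initial difference is small enough, and we may also ensure $d_n\ge1/4$. As $u>0$ on $D$, these initial guesses lie in $K$. ∎

The set $B-g$ meets $S_+$. So this is a consistent linear problem, which HIO solves by Theorem 2.3, whose data set has been translated by $\delta$. After the translation, the relative squared error $d_n^2/R^2$ of HPR tends to $(\delta/R)^2$, while that of HIO stays above a multiple of $\delta/R$. On the decibel scale HIO achieves asymptotically at most half the accuracy.

The second example shows that the HIO outputs need not be bounded.

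**Theorem 3.2.** *Let $D=\Omega=[0,1]$. Whenever $\delta>0$ and $R_0/\delta$ is sufficiently large, there are a closed convex set $B$ with attained gap $\delta$, and an initial guess $u_0\ge0$ with $R\le R_0$, such that HIO satisfies*
$$d_n^2\asymp\delta\,(R_0+n\delta)\qquad\text{for all }n\ge0.$$

*Proof.* By scaling we may take $\delta=1$. We regard $[0,1]$ as a probability space.

*The orbit.* Put $\gamma=\beta/4$, so that $\rho=1-2\gamma$, and let $\lambda=\gamma/(1-\rho^2)=1/(4-\beta)$. Starting from $s_0=(R_0-1)/2$, define $s_{n+1}\in[s_n+\gamma,\,s_n+2\gamma]$ by
$$s_{n+1}=s_n+\gamma+\frac{\gamma}{s_{n+1}-\gamma}.$$
Let $z_0,\xi_0,\xi_1,\dots$ be independent, where $\xi_n\in\{0,1\}$ has mean $\epsilon_n=\gamma/s_n$. The variable $z_0$ equals $s_0$ with probability $\lambda/s_0$. Otherwise it equals the constant $1-\lambda+O(1/s_0)$ for which $\mathbb Ez_0=1/(1-\epsilon_0)$. Define
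$$q_n=(1-\xi_n)z_n,\qquad z_{n+1}=s_{n+1}-s_n+s_n\xi_n+\rho q_n.\tag{17}$$
By induction $z_n>0$, $\mathbb Ez_n=1/(1-\epsilon_n)$ and $\mathbb Eq_n=1$. Set
$$u_n=2(s_n-z_n),\qquad p_n=-q_n.$$
Where $\xi_n=1$, we have $p_n=0=u_{n+1}$. Where $\xi_n=0$, we have $p_n<0$ and $u_{n+1}=u_n-\beta p_n$. So these sequences obey the HIO rule.

Let $B$ be the closed convex hull of the $p_n$ and the constant $f=-1$. Every element of $B$ has mean $-1$, so the gap is $1$ and is attained at $f$. Since $0\le u_0\le2s_0$, we have $R\le R_0$.

*The error.* Here $d_n^2=\mathbb Eq_n^2$. Since $\xi_nq_n=0$, (17) gives
$$d_{n+1}^2=(1-\epsilon_{n+1})\big(\gamma s_n+\rho^2d_n^2+O(1)\big).$$
The ratios $t_n=d_n^2/s_n$ therefore satisfy
$$t_{n+1}=(\gamma+\rho^2t_n)\big(1+O(1/s_0)\big),\qquad t_0=\lambda+O(1/s_0).$$
The map $t\mapsto\gamma+\rho^2t$ is a contraction with fixed point $\lambda$. Hence, uniformly in $n$,
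$$d_n^2=\big(\lambda+O(1/s_0)\big)s_n\asymp R_0+n.\tag{18}$$

*The projections.* It remains to check that $p_n=P_Bu_n$. We have $y_n=2s_n-v_n$, where $v_n=(1+\xi_n)z_n$ and $v_nq_n=q_n^2$. Thus
$$\langle y_n,f-p_n\rangle=\mathbb Ev_n-d_n^2,\qquad\langle y_n,p_k-p_n\rangle=\mathbb E[v_nq_k]-d_n^2.$$
The first quantity is negative for large $s_0$. We show that the second is nonpositive.

For $k\ge n$, independence and (17) give
$$\mathbb E[v_nq_{k+1}]\le\mathbb E[v_nz_{k+1}]\le\rho\,\mathbb E[v_nq_k]+O(1).$$
For large $s_0$, the $O(1)$ term is at most $(1-\rho)d_n^2$. Induction from $k=n$ gives $\mathbb E[v_nq_k]\le d_n^2$.

For $k<n$, use $\mathbb E[z_kq_k]=d_k^2$ and
$$\mathbb E[z_{j+1}q_k]\le\rho\,\mathbb E[z_jq_k]+3\gamma\qquad(j\ge k).$$
Together with (18) and $s_k\le s_n$, these give
$$\mathbb E[v_nq_k]=(1+\epsilon_n)\,\mathbb E[z_nq_k]\le(1+\epsilon_n)\big(\rho d_k^2+\tfrac32\big)\le\big(\rho+O(1/s_0)\big)d_n^2\le d_n^2 .$$
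So $\langle y_n,v-p_n\rangle\le0$ for every $v\in B$, as required. ∎

Averaging the conclusion of Theorem 3.2 shows that (7) has the correct worst-case order for every $n\ge R/\delta$, when $R/\delta$ is large. Any finite part of this orbit is constant on the cells of a finite partition of $[0,1]$. Since the sign test and update in (1) commute with positive rescaling of coordinates, the same growth occurs on finitely many pixels up to any prescribed time.

## 4 Concluding Remarks

On consistent convex problems, Fienup's sign test does not obstruct convergence, provided the initial guess is nonnegative on the support. For phase retrieval of a regular object it gives local convergence even with no support information.

The cost of the test appears when the constraints do not meet. For every $0<\beta<2$, HPR attains the gap $\delta$, whereas the best guarantee for HIO has order $\sqrt{R\delta}$. That guarantee is reached within about $R/\delta$ iterations, and further iterations can make the output worse. Thus a difference in stability of the kind reported in [14] can arise without any nonconvexity. This supports retaining the best HIO output rather than the last, and changing to a continuous rule near a solution.

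The noise results are worst-case statements about the convex model, and we have not shown that they describe typical diffraction data. For the magnitude constraint our theorem is local, and we do not know whether its rate can be improved to a linear one.
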